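# A short proof of the convergence and regularity of trust region methods under the tangential cone and q-conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Yuan (2005) studied the Gauss–Newton trust region method as a regularization of nonlinear ill-posed equations in Hilbert spaces. We give a short, self-contained proof of their main result. We assume a continuous derivative, the tangential cone condition, and the lower bound on the linearized residual (the q-condition) on which their argument rests. One elementary inequality, applied at three points, gives monotonicity of the error, strong convergence and stability. No Lagrange multipliers or resolvents are used. As the noise vanishes, the stopped iterates converge to solutions along subsequences. The whole sequence converges under the continuous dependence on the data that the original proof takes for granted, and an example shows that it need not converge otherwise.

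## 1. Introduction

Many inverse problems take the form

$$F(x)=y, \tag{1}$$

where $F:D(F)\subset X\to Y$ is a nonlinear operator between real Hilbert spaces. Only data $y_\delta$ with $\|y_\delta-y\|\le\delta$ are known, and the solution need not depend continuously on them. An iterative method must therefore be stopped early. It is a regularization if the stopped iterates approach a solution of (1) as $\delta\to0$.

Hanke [5] proved this property for a Levenberg–Marquardt scheme and asked about its trust region implementation, which Wang and Yuan [9] then analysed. To describe the method, we attach to an iterate $x_k$ the residual and the linearized residual

$$R_k=\|F(x_k)-y_\delta\|,\qquad m_k(p)=\|F(x_k)-y_\delta+F'(x_k)(p-x_k)\|. \tag{2}$$

The trial point $u_k$ solves

$$\min\ m_k(u)\quad\text{s.t.}\quad \|u-x_k\|\le\Delta_k. \tag{3}$$

A minimizer exists because $m_k$ is convex and continuous. It is judged by the ratio of actual to predicted reduction,

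$$r_k=\frac{R_k^2-\|F(u_k)-y_\delta\|^2}{R_k^2-m_k(u_k)^2}. \tag{4}$$

**Algorithm 1.1.** *(Trust region method with the discrepancy principle)*

*STEP 1* Fix $x_0$, $\Delta_0>0$, $\tau>1$, $0<\tau_3<\tau_4<1<\tau_1$ and $0\le\tau_0\le\tau_2<1$ with $\tau_2>0$. Put $k=0$.

*STEP 2* If $R_k\le\tau\delta$, put $k(\delta)=k$ and stop. Otherwise compute $u_k$ and $r_k$.

*STEP 3* Apply one of the following cases, increase $k$ by one and return to STEP 2.

- (a) If $r_k\le\tau_0$, take $x_{k+1}=x_k$ and $\Delta_{k+1}\in[\tau_3\|u_k-x_k\|,\tau_4\Delta_k]$.
- (b) If $\tau_0\le r_k\le\tau_2$, take $x_{k+1}=u_k$ and $\Delta_{k+1}\in[\tau_3\|u_k-x_k\|,\tau_4\Delta_k]$.
- (c) If $r_k\ge\tau_2$, take $x_{k+1}=u_k$ and $\Delta_{k+1}\in[\Delta_k,\tau_1\Delta_k]$.

A finite or infinite sequence produced in this way is called a *run*, and an *exact run* if $\delta=0$. Ties may be broken arbitrarily. This covers the algorithm of [9] except in the degenerate event $r_k=\tau_0=\tau_2$, where that algorithm rejects the step without shrinking the radius and can repeat it for ever.

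We make two assumptions.

**Assumption 1.2.** *The point $x_0$ lies in a closed ball $\mathcal B\subset D(F)$ of radius $\rho$ centred at a solution $x^+$ of (1). The operator $F$ is continuously Fréchet differentiable on $\mathcal B$, and for some $d\in(0,1)$*

$$\|F(x)-F(\hat x)-F'(\hat x)(x-\hat x)\|\le d\,\|F(x)-F(\hat x)\|,\qquad x,\hat x\in\mathcal B. \tag{5}$$

Put $\theta=d$ if $\delta=0$, and $\theta=d+(1+d)/\tau$ if $\delta>0$. In the second case, $\theta<1$ is exactly the condition $\tau>(1+d)/(1-d)$ of [9].

**Assumption 1.3.** *(q-condition) There is a constant $c\in(\theta,1)$ such that every trial point satisfies*

$$m_k(u_k)\ge cR_k. \tag{6}$$

Both assumptions come from [9], although its theorem statements do not repeat all of them. Inequality (6) is the standing hypothesis (34) there. For noisy data, theorem 2.1 of [9] is applied with $\theta$ in place of $d$, which requires $c>\theta$. Example 4.1 shows that (6) cannot be dropped and that $c>d$ is not enough. Continuity of $F'$ is weaker than the Lipschitz condition behind estimate (43) of [9].

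The main result of [9] consists of convergence for exact data (theorem 2.3), finite termination with monotone error (theorem 3.1) and convergence as $\delta\to0$ (theorem 3.3). We prove these under the same numbers. The last one needs a correction. Its original proof takes for granted that each noisy iterate tends to the corresponding iterate of one fixed exact run, and STEP 3 does not guarantee this. With that property we obtain the original conclusion. Without it we obtain convergence along subsequences, and example 4.2 shows that the whole sequence can diverge.

The closest later work is as follows. Bellavia and Morini [2] and Bellavia, Morini and Riccietti [3] treat finite-dimensional trust region methods that enforce (6). Leitão, Margotti and Svaiter [7], following [4], regard a Levenberg–Marquardt step as a projection onto a level set of $m_k$. Like [9], the proofs in [2, 3, 7] express the step through a Lagrange multiplier, derive an error estimate weighted by that multiplier, and bound the multiplier from above. They then obtain the Cauchy property by summing inner products, as Hanke, Neubauer and Scherzer [6] did. Stability is proved in [7] in four further steps, using weak limits of the steps and limits of the multipliers.

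We replace all of this by lemma 2.1, which is the familiar obtuse-angle inequality for projections. Its use at a solution is known [4, 7]. The simplification comes from using it at two other points:

- a point just beyond the solution, as seen from a later iterate, which gives the Cauchy estimate;
- a point next to the limiting trial point, which gives stability.

We are not aware of these two uses in earlier work on the problem. The first resembles the classical proof that a sequence which is Fejér monotone with respect to a set with interior points converges strongly [1, chapter 5]. The argument that $r_k\to1$ is standard for trust regions and appears in [9]. Extracting an exact run from noisy ones follows [7, 8], and the final comparison with that run goes back to [6].

Section 2 treats exact data and section 3 noisy data. Section 4 examines the hypotheses and is not needed for the proofs. Section 5 concludes.

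## 2. Convergence for exact data

The arguments of this section are valid for every $\delta\ge0$.

**Lemma 2.1.** *Let $u$ minimize a convex function $m:X\to\mathbb R$ over the closed ball with centre $x$ and radius $\Delta$. If $p\in X$ and $m(p)<m(u)$, then $\|u-x\|=\Delta$ and*

$$\|u-p\|^2+\Delta^2\le\|x-p\|^2. \tag{7}$$

**Proof.** For $0<s\le1$, convexity gives $m(u+s(p-u))<m(u)$. This point therefore lies outside the ball:

$$\|u-x+s(p-u)\|>\Delta\ge\|u-x\|.$$

Letting $s\to0$ shows that $\|u-x\|=\Delta$ and $(u-x,p-u)\ge0$. Expanding $\|(u-x)+(p-u)\|^2$ gives (7). □

**Lemma 2.2.** *Under assumptions 1.2 and 1.3, all iterates and trial points lie in $\mathcal B$, the residuals $R_k$ are non-increasing, and every step satisfies*

$$0<\Delta_k=\|u_k-x_k\|\le\rho,\qquad R_k-m_k(u_k)\ge\frac{1-\theta}{\rho}R_k\Delta_k. \tag{8}$$

*Moreover, with $t=(c-\theta)/4$, every solution $z\in\mathcal B$ and all indices $k\le l$ of the run satisfy*

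$$t\,\|x_k-x_l\|^2\le(1+t)\left(\|x_k-z\|^2-\|x_l-z\|^2\right). \tag{9}$$

**Proof.** Suppose that $x_k\in\mathcal B$, $\Delta_k>0$ and $R_k>\tau\delta$. By (5),

$$m_k(p)\le dR_k+(1+d)\|F(p)-y_\delta\|,\qquad p\in\mathcal B. \tag{10}$$

Hence $m_k(z)\le\theta R_k<m_k(u_k)$ for every solution $z\in\mathcal B$. Lemma 2.1 with $p=x^+$ gives $u_k\in\mathcal B$ and $\|u_k-x_k\|=\Delta_k\le\rho$. The point $x_k+(\Delta_k/\rho)(x^+-x_k)$ is feasible for (3), so convexity of $m_k$ gives the second part of (8). Thus the denominator in (4) is positive. Accepted steps have $r_k\ge0$, so $R_{k+1}\le R_k$. Since $x_{k+1}\in\mathcal B$ and $\Delta_{k+1}\ge\tau_3\Delta_k>0$, the first assertions follow by induction.

To prove (9), put $p=(1+t)z-tx_l$; this point need not lie in $\mathcal B$. Let $k\le i<l$. From (10) and $R_l\le R_i$ we get $m_i(x_l)\le3R_i$. As $m_i$ is the norm of an affine map,

$$m_i(p)\le(1+t)\,m_i(z)+t\,m_i(x_l)<(\theta+4t)R_i=cR_i\le m_i(u_i).$$

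By lemma 2.1, none of the steps from $x_k$ to $x_l$ increases the distance to $p$. The function $h(w)=\|x_k-w\|^2-\|x_l-w\|^2$ is affine, so

$$0\le h(p)=(1+t)\,h(z)-t\,h(x_l),$$

which is (9). □

**Theorem 2.3.** *Under assumptions 1.2 and 1.3, an infinite run converges in norm to a point $\bar x\in\mathcal B$ with $F(\bar x)=y_\delta$. In particular, an exact run either stops at a solution of (1) or converges to one.*

**Proof.** By (9), the numbers $\|x_k-x^+\|$ are non-increasing and hence convergent. By (9) again, $\{x_k\}$ is a Cauchy sequence. Let $\bar x$ be its limit. STEP 3 and (8) give

$$\Delta_{k+1}\le\tau_4\Delta_k+\tau_1\|x_{k+1}-x_k\|. \tag{11}$$

The radii are bounded and $\tau_4<1$, so taking upper limits shows that $\Delta_k\to0$.

Since $F'$ is continuous at $\bar x$, we have $F(u_k)-F(x_k)-F'(x_k)(u_k-x_k)=o(\Delta_k)$. The numerator and denominator of (4) therefore differ by $o(\Delta_k)$. By (8), the denominator is at least $(1-\theta)R_k^2\Delta_k/\rho$. If $F(\bar x)\ne y_\delta$, it follows that $r_k\to1$. Then only case (c) occurs for large $k$, and the positive radii are eventually non-decreasing. This contradicts $\Delta_k\to0$. □

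## 3. Regularity for noisy data

**Theorem 3.1.** *Let $\delta>0$ and $\tau>(1+d)/(1-d)$, and let assumptions 1.2 and 1.3 hold. Then the run stops at a finite index $k(\delta)$. For every solution $z\in\mathcal B$, the error $\|x_k-z\|$ is non-increasing for $k=0,\dots,k(\delta)$.*

**Proof.** An infinite run would have $R_k\to0$ by theorem 2.3, and also $R_k>\tau\delta$ for all $k$. This is impossible. Monotonicity follows from (9). □

Now let $0<\delta_n\to0$. For each $n$, take a run with data $y_{\delta_n}$ and mark its quantities by a superscript $n$. Throughout the rest of this section, assumptions 1.2 and 1.3 hold for these runs, and $x_0$, $\Delta_0$, $c$ and the parameters of STEP 1 do not depend on $n$. Quantities without a superscript refer to the exact data $y$.

**Lemma 3.2.** *Fix $k$, and suppose that $x_k^n\to x_k$ and $\Delta_k^n\to\Delta_k>0$, where $F(x_k)\ne y$. Let $u_k$ solve (3) for $x_k$, $\Delta_k$ and $y$. Then $u_k$ satisfies (6), $u_k^n\to u_k$ and $r_k^n\to r_k$.*

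**Proof.** Since $R_k^n\to R_k>0$, the trial point $u_k^n$ exists for large $n$. By continuity of $F$ and $F'$, we have $m_k^n\to m_k$ pointwise, and

$$m_k^n(x_k^n+\Delta_k^nw)\to m_k(x_k+\Delta_kw)\quad\text{uniformly for }\|w\|\le1.$$

So the minimal values converge: $m_k^n(u_k^n)\to m_k(u_k)$. Hence $m_k(u_k)\ge cR_k>m_k(x^+)$, where the last inequality follows from (10).

Put $p=u_k+s(x^+-u_k)$ with $0<s\le1$. Then $m_k(p)<m_k(u_k)$, and so $m_k^n(p)<m_k^n(u_k^n)$ for large $n$. Lemma 2.1 yields

$$\limsup_{n\to\infty}\|u_k^n-p\|^2\le\|x_k-p\|^2-\Delta_k^2.$$

As $s\to0$, the point $p$ tends to $u_k$ and the right-hand side tends to $\|x_k-u_k\|^2-\Delta_k^2\le0$. Thus $u_k^n\to u_k$. Finally $r_k^n\to r_k$, because the denominator of $r_k$ is positive by (8). □

By the limit of a finite run we mean its last iterate.

**Theorem 3.3.** *Under the assumptions above, the stopped iterates $z_n=x^n_{k(\delta_n)}$ have the following properties.*

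*(i) Every subsequence of $\{z_n\}$ has a further subsequence converging in norm to a solution of (1). Hence the distance from $z_n$ to the solution set tends to zero, and $z_n\to x^+$ if $x^+$ is the only solution in $\mathcal B$.*

*(ii) Suppose that there is an exact run $\{x_k\}$ satisfying (6) such that $x_k^n\to x_k$ for each of its indices $k$. Then the whole sequence $\{z_n\}$ converges to the limit of that run, which solves (1).*

*(iii) The hypothesis of (ii) holds if each of the cases (a)–(c) multiplies the radius by a fixed factor, and the exact run with this rule never has $r_k\in\{\tau_0,\tau_2\}$.*

**Proof.** We begin with (ii). The limit $z$ of the exact run is a solution by theorem 2.3. For each index $k$ of that run, theorem 3.1 gives

$$\limsup_{n\to\infty}\|z_n-z\|\le\lim_{n\to\infty}\|x_k^n-z\|=\|x_k-z\|.$$

Now let $k\to\infty$, or take the last index if the run is finite.

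For (i), we construct an exact run to which (ii) applies along a subsequence. Suppose that $x_k^n\to x_k$ and $\Delta_k^n\to\Delta_k>0$, as is true for $k=0$. If $F(x_k)=y$, the exact run stops here. Otherwise lemma 3.2 applies. Pass to a subsequence along which the same case of STEP 3 is used and the bounded radii $\Delta_{k+1}^n$ converge. Each case is defined by non-strict inequalities. Hence $(x_{k+1}^n,\Delta_{k+1}^n)$ converges to a pair $(x_{k+1},\Delta_{k+1})$ which that case allows for exact data. Induction, followed by a diagonal choice if the run is infinite, gives the required run and subsequence.

In the situation of (iii), $r_k^n\to r_k\notin\{\tau_0,\tau_2\}$ forces the same case for all large $n$, and then $\Delta_{k+1}^n\to\Delta_{k+1}$. The induction therefore needs no passage to subsequences. □

## 4. Examples

**Example 4.1.** *(The role of assumption 1.3)* Let $F$ be the linear operator on $\ell^2$ with $Fe_j=e_j/j$ for $j\ge1$. Take $y=0$, $x^+=0$ and $x_0=e_1$. Then (5) holds for every $d$, and $r_k=1$.

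First let $\Delta_0=2$, $\delta=1/n$ and $y_\delta=e_n/n$ with $n>\tau$. The run stops at $x_1=e_n$, and these points have no convergent subsequence. So theorem 3.3 fails without (6).

Next let $d=0.05$, $\tau=1.2$ and $c=1/4$, so that $\tau>(1+d)/(1-d)$ and $d<c<\theta$. Take $\Delta_0=3$, $\delta=1$ and $y_\delta=e_6$. Then $R_0=\sqrt2$ and $1/2\le m_0(u_0)\le m_0(0)=1$. Thus (6) holds and the run stops at $x_1=u_0$. Lemma 2.1 with $p=6e_6$ gives $\|x_1-x_0\|=3$, so $\|x_1\|\ge2>\|x_0\|$. The monotonicity in theorem 3.1 therefore fails if only $c>d$ is required.

**Example 4.2.** *(Subsequences are needed)* We construct two exact runs with the same $x_0$ and $\Delta_0$ which satisfy both assumptions and have different limits. Let $\varepsilon>0$ be small and $\eta=\varepsilon^3$. The constants implied by $O$, $\asymp$ and $\gtrsim$ are independent of $\varepsilon$, $j$ and $k$.

*The operator.* For $x=(v,a_0,a_1,\dots)\in\mathbb R\times\ell^2$, define $F=(F_j)_{j\ge0}$ by

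$$F_0=\frac{a_0}{1+\eta v},\qquad F_j=\varepsilon^{2j}\varphi(\varepsilon^{-j}a_j)\quad(j\ge1),\qquad \varphi(s)=s+\eta(1-\cos s).$$

Take $y=0$, $x^+=0$ and $\rho=2$. Then $F'$ is Lipschitz on $\mathcal B$. Each $F_j$, and hence $F$, satisfies (5) with $d=5\eta$. For $j\ge1$ this follows from $|\varphi'-1|\le\eta$, and for $j=0$ from

$$F_0'(\hat x)(x-\hat x)=\frac{1+\eta v}{1+\eta\hat v}\,\bigl(F_0(x)-F_0(\hat x)\bigr). \tag{12}$$

*The iterates.* Start from $v=0$, $a_j=\varepsilon^j$, and fix $\beta\in\{1,2\}$. Let $x_{k+1}$ minimize $m_k(x)^2+\alpha_k\|x-x_k\|^2$, where $\alpha_1=\beta\varepsilon^4$ and $\alpha_k=\varepsilon^{2k+2}$ for $k\ne1$. Then $x_{k+1}$ solves (3) with $\Delta_k=\|x_{k+1}-x_k\|$.

The $F_j$ depend on disjoint variables, which move by $-F_j\nabla F_j/(\|\nabla F_j\|^2+\alpha_k)$. Since $\varphi(s)\le s\varphi'(s)$ on $[0,1]$, induction shows that every $a_j$ decreases and stays positive, while $v$ increases by at most $\eta$ times the decrease of $a_0$. Hence $0\le v\le\eta$ and $\|\nabla F_j\|=\varepsilon^j(1+O(\eta))$.

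*They form a run.* At step $k$, put $\lambda_j=\|\nabla F_j\|^2/(\|\nabla F_j\|^2+\alpha_k)$. The linearization predicts that $F_j$ is multiplied by $1-\lambda_j$. Write the true factor as $1-\kappa_j\lambda_j$. Then $\kappa_j\ge1-d$ by (5) for $F_j$, and $\kappa_j\le1$ by (12) or by convexity of $\varphi$ on $[0,1]$. The true factor is therefore

- $1-O(\varepsilon^{2(j-k-1)})$ for $j>k+1$, and at least $1/3$ for $j=k+1$;
- $O(\varepsilon^2)$ for $j=k$, and $O(\varepsilon^3)$ for $j<k$.

Multiplying these factors gives $F_j(x_k)\asymp\varepsilon^{2j}$ for $j\ge k$, and $\sum_{j<k}F_j(x_k)=O(\varepsilon^{2k})$. Consequently $R_k\asymp\varepsilon^{2k}$ and $\Delta_k\asymp\varepsilon^k$.

For $j=k+1$ we have $\lambda_j\asymp1-\lambda_j\asymp1$, so $\varepsilon^{-j}a_j$ moves by an amount $\asymp1$. As $\varphi''\ge\eta/2$ on $[0,1]$, this implies $1-\kappa_j\gtrsim\eta$. This component alone gives

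$$m_k(x_{k+1})\gtrsim\varepsilon^2R_k,\qquad 1-r_k\gtrsim\varepsilon^7.$$

Also $r_k>0$, because every $F_j$ decreases and stays positive. For small $\varepsilon$, every step is thus in case (b) with $\tau_0=0$, $\tau_2=1-\varepsilon^8$, $\tau_3=\varepsilon^2$ and $\tau_4=1/2$. Moreover, (6) holds with $c=\varepsilon^{5/2}>d$.

*The limits differ.* Let $b_k$ and $v_k$ be the coordinates $a_0$ and $v$ of $x_k$. The step formula gives

$$v_{k+1}-v_k=\frac{\eta\, b_k(b_k-b_{k+1})}{1+\eta v_k},\qquad \frac{b_2}{b_1}=\beta\varepsilon^4+O(\varepsilon^6).$$

Since $\sum_{k\ge2}b_k(b_k-b_{k+1})\le b_2^2$, we obtain

$$\lim_{k\to\infty}v_k=v_1+\eta b_1^2\bigl(1-\beta\varepsilon^4+O(\varepsilon^6)\bigr).$$

Here $v_1$ and $b_1>0$ do not depend on $\beta$, so the two limits are different.

Finally, choose $\tau$ with $d+(1+d)/\tau<c$ and take $y_\delta=y$. Either run, cut off by the discrepancy principle, is a run for the noise level $\delta$. Alternating between them along $\delta_n\to0$ gives stopped iterates with two cluster points.

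## 5. Conclusion

For a continuously differentiable operator, under the tangential cone condition and the q-condition, the results of [9] follow from inequality (7) and the ratio test. The test point $z$ gives monotonicity, $z+t(z-x_l)$ gives strong convergence, and $u_k+s(x^+-u_k)$ gives stability. Convergence as $\delta\to0$ always holds along subsequences under these assumptions. It holds for the whole sequence if the solution in $\mathcal B$ is unique or the iterates depend continuously on the data. As in [9], the q-condition is a hypothesis on the run; modified algorithms that enforce it are given in [2, 3].
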